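\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\beta^{\dagger}}
\newcommand{\bs}{\beta^{*}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1:}\ }

\title{\bf The Limits of Inefficient Alliances Against a\\ Learning Adversary in Coalitional Blotto Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players who face a common adversary can both profit when one gives resources to the other, even if part of the gift is lost. However, the efficiency $\bs$ needed for both to gain is more than twice the efficiency $\bd$ needed to raise their combined payoff. We determine how far the first requirement can be lowered when the game is repeated and the adversary learns from past transfers instead of seeing the current one. We assume General Lotto payoffs, a binding schedule of transfers over a known horizon, and players who have different budget-to-value ratios and are both attacked initially. No schedule gives both players a positive long-run gain against a no-regret adversary at efficiency $\beta\le\bd$. For every $\beta>\bd$, a three-phase schedule does so against every mean-based adversary. If the adversary is both mean-based and no-regret, the best mutual gain near the threshold has order $(\beta-\bd)^2$ in one class of games. In almost all other games it is $\exp(-(K+o(1))/(\beta-\bd))$, and we identify $K$. Finally, when the donor's budget is large enough, an adversary who uses gradient steps restores the threshold $\bs$ exactly.
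\end{abstract}

\section{Introduction}

Firms that share a rival, and states that share an enemy, often support one another with resources. Such support can pay even for the donor, because it draws the opponent toward the recipient. Two frictions stand in the way. Some of what is sent never arrives, and the opponent may have to deploy on the basis of past experience, before it sees what was sent. This leads to our question: \textbf{How inefficient can a mutually beneficial alliance be when the adversary has to learn about it?}

The \emph{coalitional Colonel Blotto game} of Kovenock and Roberson \cite{KR12} is the standard model of these alliances. Two players fight separate games against one adversary, who sees any transfer between them and then divides its budget. Shah, Paarporn, and Marden \cite{SPM} introduced inefficiency by letting only a fraction $\beta$ of a transfer arrive. Their analysis yields two thresholds. Above $\bd$, a transfer raises the sum of the players' payoffs. Above a larger value $\bs$, a transfer raises each payoff. In their running example, $\bd\approx0.0883$ and $\bs\approx0.5099$. Between the thresholds there is a surplus, but the recipient cannot compensate the donor for creating it.

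Related work varies the instruments and the information in the one-shot game. For lossless transfers, Shah and Marden \cite{SM26} obtain mutual benefit in almost all games by letting the players exchange contests as well as budget. The role of information is examined in \cite{GBS,HSM}; in particular, Gupta, Ba\c{s}ar, and Schwartz \cite{GBS} find that allies can do better when the adversary observes their transfer. We keep the lossy budget transfer as the only instrument, and we let the adversary learn over repeated play.

Our methods draw on the study of play against learners. Mean-based algorithms, which include fictitious play and exponential weights, were defined by Braverman et al.\ \cite{BMSW}. Deng, Schneider, and Sivan \cite{DSS} reduced play against them to a continuous-time problem, and we use a version of that reduction. The idea of acting early and then coasting on the learner's memory appears in \cite{BMSW} and in the free-fall contracts of Guruganesh et al.\ \cite{GKS}. Kumar, Schneider, and Sivan \cite{KSS} showed that gradient methods resist manipulation in auctions. In our game, the alliance as a whole plays a constant-sum game with the adversary, so it cannot beat the one-shot value against a no-regret learner. What learning changes is how the players can divide their surplus.

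Our first result, Theorem~\ref{thm:threshold}, shows that \textbf{against mean-based adversaries the threshold for mutual benefit falls to $\bd$, and against no-regret adversaries it can fall no further.} Like all of our results, it concerns binding schedules over a known horizon, in games where both players are initially attacked and their budget-to-value ratios differ.

Theorem~\ref{thm:rate} measures what this improvement is worth against adversaries of both kinds at once. \textbf{Near the threshold, the best mutual gain is either quadratic or exponentially small}, apart from a boundary set of games of measure zero. In the exponential case, our upper and lower bounds agree on the constant in the exponent. Lastly, Theorem~\ref{thm:gradient} shows that \textbf{a gradient adversary restores the threshold $\bs$ if the donor's budget is large enough.} We close by applying all three results to the example of \cite{SPM}.

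\section{Model}

\subsection{General Lotto Game}

As in \cite{SPM}, we use the General Lotto form of the Blotto game, in which budgets bind in expectation. If a player with budget $x>0$ faces an opponent with budget $y\ge0$ on contests of total value $\phi$, the player's equilibrium payoff is $\phi\,u(x,y)$, where \cite{KR21}
\[
u(x,y)=\begin{cases}\dfrac{x}{2y}& x\le y,\\[6pt] 1-\dfrac{y}{2x}& x>y.\end{cases}
\]
The opponent receives the rest of $\phi$. The function $u$ is concave and nondecreasing in $x$, convex and decreasing in $y$, and has a locally Lipschitz gradient. It satisfies
\[
-\partial_yu=\tfrac12\min(x/y^2,\,1/x),\qquad x\,\partial_xu=-y\,\partial_yu .
\]

\subsection{Repeated Inefficient Coalitional Blotto Game}

A game is a tuple $G=(\phi_1,\phi_2,X_1,X_2)\in\mathbb{R}^4_{>0}$, and $\beta\in(0,1]$ is the efficiency. Let $\Phi=\phi_1+\phi_2$. There are $T$ rounds, where $T$ is known, and each round has the following stages.

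\step{Stage 0: Initial Game} Player $i$ receives a fresh budget $X_i$ and competes for contests of total value $\phi_i$. The adversary receives a fresh budget $1$.

\step{Stage 1: Alliance Formation} The players choose a transfer $\tau\in(-X_1,X_2)$. Positive transfers go from Player 2 to Player 1, which reverses the sign convention of \cite{SPM}. With $\tau_\pm=\max(\pm\tau,0)$, the budgets become
\[
x_1=X_1+\beta\tau_+-\tau_-,\qquad x_2=X_2-\tau_++\beta\tau_- .
\]

\step{Stage 2: Adversarial Response} The adversary assigns $a\in[0,1]$ to Player 1 and $1-a$ to Player 2. It knows all earlier rounds but, unlike in \cite{SPM}, it does not see the current transfer.

\step{Stage 3: Final Payoffs} All budgets are revealed, and the players receive
\[
U_1(a,\tau)=\phi_1u(x_1,a),\qquad U_2(a,\tau)=\phi_2u(x_2,1-a).
\]

The adversary's loss is $L=U_1+U_2\in[0,\Phi]$. It is convex in $a$ and concave in $\tau$. The adversary's incentive to move toward Player 1 is
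\begin{equation}\label{eq:g}
g(a,\tau)\triangleq-\partial_aL=\frac{\phi_1}{2}\min\Big(\frac{x_1}{a^2},\frac1{x_1}\Big)-\frac{\phi_2}{2}\min\Big(\frac{x_2}{(1-a)^2},\frac1{x_2}\Big).
\end{equation}

The players commit to a \emph{schedule}, which is a possibly randomized rule that selects $\tau_t$ from the history before round $t$. Let $S_t(a)=\sum_{j<t}L(a,\tau_j)$. The adversary is \emph{no-regret} if there is a sequence $\gamma_T\to0$ such that, for every schedule,
\[
\E\Big[\sum_{t\le T}L(a_t,\tau_t)-\min_aS_{T+1}(a)\Big]\le\gamma_TT .
\]
It is \emph{mean-based} if there is a sequence $\gamma_T\to0$ such that, for every schedule and every $t\le T$,
\[
\E\big[S_t(a_t)-\min_aS_t(a)\big]\le\gamma_TT .
\]
The second condition is the definition of \cite{BMSW} in expectation form. Fictitious play, which minimizes $S_t$, is mean-based. Exponential weights on the grid $\{0,1/T,\dots,1\}$ with rate $T^{-1/2}$ has both properties. Indeed, with minima taken over the grid, both left-hand sides are $O(\sqrt T\log T)$ \cite{CBL}, and by convexity the grid changes each minimum by at most $2\Phi$.

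\subsection{Mutually Beneficial Alliances}

We call $G$ \emph{interior} if
\[
X_1X_2<\frac{\phi_2}{\phi_1}<\frac{X_2}{X_1}.
\]
Up to swapping the players, this excludes only two kinds of games: those with $X_1/\phi_1=X_2/\phi_2$, and those in which Player 2 is not attacked and so already wins everything.

In an interior game, $X_1<1$. The function $g(\cdot,0)$ is positive on $[0,X_1]$, strictly decreasing on $[X_1,1]$, and negative at $1$. Hence $L(\cdot,0)$ has a unique minimizer $A\in(X_1,1)$. Put $B=1-A$, $U_i^0=U_i(A,0)$, and $L^0=U_1^0+U_2^0$. The players' gains and the \emph{best mutual gain} are
\[
\Delta_i=\E\Big[\frac1T\sum_{t\le T}U_i(a_t,\tau_t)\Big]-U_i^0,\qquad
\Gamma(\beta)=\limsup_{T\to\infty}\ \sup_{\text{schedules}}\ \min(\Delta_1,\Delta_2).
\]
If the players never transfer, the play of a no-regret or mean-based adversary concentrates at $A$, so $\Delta_i\to0$. Thus $\Gamma\ge0$, and mutual benefit means $\Gamma>0$.

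The two thresholds are
\[
\bd=\frac{BX_1}{AX_2},\qquad \bs=2\bd+\frac{X_1}{X_2}=\frac{(2-A)X_1}{AX_2}.
\]
If $X_2\ge B$, then $A^2=\phi_1X_1X_2/\phi_2$. If $X_2<B$, then $A^2/B^2=\phi_1X_1/(\phi_2X_2)$. In both cases $\bd<1$. Substituting these expressions recovers the thresholds computed in Cases 2 and 3 of the proofs in \cite{SPM}, with $\bs$ from their Theorem 1 and $\bd$ from their Theorem 2. Our proofs do not rely on those theorems.

We record some estimates for later use. Define
\[
\delta=\beta-\bd,\qquad \lambda=\frac{\phi_1X_1}{2A^2},\qquad p=\frac{\phi_1}{2A}=\frac{\lambda A}{X_1},\qquad D(\tau)=L(A,\tau)-L^0 .
\]
At $(A,0)$ we have $\partial_aU_2=-\partial_aU_1=\lambda$. The marginal values of the players' own budgets there are $p$ and $\lambda B/X_2=p\bd$. By concavity,
\begin{gather}
U_1(A,\tau)-U_1^0\le p(x_1-X_1),\qquad U_2(A,\tau)-U_2^0\le p\bd(x_2-X_2),\label{eq:tangent}\\
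D(\tau)\le p\delta\tau_+-p(1-\beta\bd)\tau_- .\label{eq:D}
\end{gather}
For small $\rho\ge0$, uniformly in $\beta$,
\begin{equation}\label{eq:small}
D(\rho)=p\delta\rho+O(\rho^2),\qquad
g(A,\rho)=\begin{cases}\lambda\rho\big(\frac{\beta}{X_1}+\frac1{X_2}\big)&X_2\le B,\\[3pt]
\lambda\rho\big(\frac{\beta}{X_1}-\frac1{X_2-\rho}\big)&X_2>B.\end{cases}
\end{equation}
Finally, define $k>0$ so that $-1/k$ is the right derivative of $g(\cdot,0)$ at $A$. If $X_2>B$, then $\lambda=\phi_2/(2X_2)$ and $\lambda k=A/2$. Throughout, $c$ and $C$ denote positive constants that do not depend on $\beta$ or $T$ and may change from line to line.

\section{Mutually Beneficial Schedules}

We first find the lowest efficiency at which both players can gain.

\begin{theorem}\label{thm:threshold}
Let $G$ be interior.
\begin{enumerate}
\item[(a)] If $\beta\le\bd$, then $\Gamma(\beta)=0$ against every no-regret adversary.
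\item[(b)] If $\beta>\bd$, then $\Gamma(\beta)>0$ against every mean-based adversary. One deterministic schedule with three phases, in which only Player 2 donates, works for all such adversaries.
\end{enumerate}
\end{theorem}

We describe the schedule before giving the proof. For a fraction $\varepsilon$ of the rounds, Player 2 gives away almost everything. Extra force is wasted on so weak a player, so the adversary learns to concentrate on Player 1. The transfers then stop. In round $sT$, the opening still makes up a fraction $\varepsilon/s$ of the history. Its total effect is therefore to move a payoff of order $\varepsilon\log(1/\varepsilon)$ from Player 1 to Player 2, at a cost of only $O(\varepsilon)$. This is an almost lossless side payment, carried by the adversary. Player 2 repays it with useful transfers at the very end, when little time remains for the adversary to react.

\begin{proof}
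Comparing the adversary's loss with that of the fixed action $A$ gives
\begin{equation}\label{eq:regret}
\Delta_1+\Delta_2\le\E\Big[\frac1T\sum_tD(\tau_t)\Big]+\gamma_T .
\end{equation}
If $\delta\le0$, then $D\le0$ by \eqref{eq:D}, which proves (a). We prove (b) in three steps.

\step{Step 1: Limiting payoffs} Let $\theta:[0,1]\to(-X_1,X_2)$ be a step function, and use the schedule $\tau_t=\theta(t/T)$. Suppose that $F_s(a)=\int_0^sL(a,\theta(r))\,dr$ has a unique minimizer $a(s)$ for each $s\in(0,1]$. We claim that against any mean-based adversary the gains converge to limits $\overline\Delta_i$ that satisfy
\begin{equation}\label{eq:limit}
\overline\Delta_i=\int_0^1U_i(a(s),\theta(s))\,ds-U_i^0,\qquad
\overline\Delta_1+\overline\Delta_2=\min_aF_1(a)-L^0 .
\end{equation}
For fixed $s$, the functions $S_{\lceil sT\rceil}/T$ converge uniformly to $F_s$. The mean-based property gives $\E[F_s(a_{\lceil sT\rceil})]\to\min F_s$, so $a_{\lceil sT\rceil}\to a(s)$ in probability. Dominated convergence yields the first formula.

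For the second, note that $M(s)=\min F_s$ is Lipschitz. The function $r\mapsto F_r(a(s))-M(r)$ is nonnegative and vanishes at $r=s$. Hence $M'(s)=L(a(s),\theta(s))$ for almost every $s$, and we integrate.

\step{Step 2: Three phases} Call a transfer $\sigma$ an \emph{opening} if $g(A,\sigma)>0$ and the budgets it induces satisfy $\phi_1/x_1\ne\phi_2/x_2$. By \eqref{eq:g}, every $\sigma$ close enough to $X_2$ is an opening. Given an opening $\sigma$, a transfer $\rho\in(0,X_2/2]$, and small $\varepsilon,\eta>0$, let
\[
\theta=\sigma\ \text{on }[0,\varepsilon),\qquad \theta=0\ \text{on }[\varepsilon,1-\eta),\qquad \theta=\rho\ \text{on }[1-\eta,1].
\]
We claim that
\begin{align}
\overline\Delta_2&=P-\eta d+O((\varepsilon+\eta)^2),\label{eq:three1}\\
\overline\Delta_1+\overline\Delta_2&=\varepsilon D(\sigma)+\eta D(\rho)+O((\varepsilon+\eta)^2),\label{eq:three2}\\
P&=\lambda k\,g(A,\sigma)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon),\label{eq:three3}
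\end{align}
where $d=U_2^0-U_2(A,\rho)>0$, and $P$ does not depend on $\eta$ or $\rho$. The implied constants depend only on $G$ and $\sigma$.

The budgets in all three phases are bounded away from zero, uniformly in $\beta$ and $\rho$. So $U_i$, $\partial_aU_i$, and $g$ are uniformly bounded and Lipschitz in $a$. Also, $g(a,0)$ has the sign of $A-a$, and $|g(a,0)|\ge c|a-A|$. If the nonzero transfers fill a fraction $z$ of $[0,s]$, the first-order condition therefore gives $(1-z)c|a-A|\le Cz$ at every minimizer $a$ of $F_s$. Since $|a-A|\le1$, it follows that
\begin{equation}\label{eq:stable}
|a-A|=O(z).
\end{equation}

Next we check uniqueness. The function $g(\cdot,\sigma)$ is strictly decreasing except where it equals the nonzero constant $(\phi_1/x_1-\phi_2/x_2)/2$. This settles $s\le\varepsilon$. For $s>\varepsilon$, the function $F_s$ is strictly convex on $[X_1,1]$, and all its minimizers lie there. Indeed, they exceed $A$ when $s\le1-\eta$, because $g(A,\sigma)>0$, and they equal $A+O(\varepsilon+\eta)$ when $s>1-\eta$, by \eqref{eq:stable}. Thus \eqref{eq:limit} applies.

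Let $P$ be the value of $\overline\Delta_2$ when $\eta=0$. In that schedule, $z=\varepsilon/s$ for $s>\varepsilon$. When $z$ is small, $a(s)>A$ solves $(1-z)g(a,0)+z\,g(a,\sigma)=0$. Expanding at $A$ and using \eqref{eq:stable}, we obtain
\[
a(s)-A=k\,g(A,\sigma)z+O(z^2),\qquad U_2(a(s),0)-U_2^0=\lambda k\,g(A,\sigma)z+O(z^2).
\]
These estimates hold trivially when $z$ is bounded away from zero. The first phase contributes $O(\varepsilon)$ to $P$, and $\int_\varepsilon^1(\varepsilon/s)^2ds\le\varepsilon$. This proves \eqref{eq:three3}.

Taking $\eta>0$ changes the integrand only for $s>1-\eta$. There, the old and new minimizers are both $A+O(\varepsilon+\eta)$, which proves \eqref{eq:three1}. Finally, convexity gives
\[
0\le F_1(A)-\min F_1\le|F_1'(A)|\,|a(1)-A|=O((\varepsilon+\eta)^2),
\]
which proves \eqref{eq:three2}.

\step{Step 3: Dividing the surplus} Let $\delta>0$. Fix an opening $\sigma>0$. By \eqref{eq:small}, we can also fix a small $\rho>0$ with $D(\rho)>0$. Set $\eta=P/(d+D(\rho)/2)$. As $\varepsilon\to0$, \eqref{eq:three3} gives $\eta>0$, $\eta\to0$, and $\varepsilon=o(\eta)$. By \eqref{eq:three1} and \eqref{eq:three2}, both $\overline\Delta_1$ and $\overline\Delta_2$ equal $\eta D(\rho)/2+o(\eta)$. They are positive for small $\varepsilon$.
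\end{proof}

\section{Optimal Mutual Gains}

We now ask how much the players can gain just above $\bd$. Let $w(\tau)$ and $g^\dagger(\tau)$ denote $-D(\tau)$ and $g(A,\tau)$, both evaluated at $\beta=\bd$. Thus $w$ is the payoff that a transfer wastes at the threshold, and $g^\dagger$ is the pull that it exerts on the adversary. The best ratio of pull to waste is
\[
R\triangleq\sup_{\tau\ne0}\frac{g^\dagger(\tau)}{w(\tau)},
\]
a quantity that we use only in part (b) below.

\begin{theorem}\label{thm:rate}
Let $G$ be interior, and suppose that for each $\beta$ the adversary is both no-regret and mean-based. Let $\delta=\beta-\bd\downarrow0$.
\begin{enumerate}
\item[(a)] If $X_2\le B$ or $A<1/2$, then $\Gamma(\beta)=\Theta(\delta^2)$.
\item[(b)] If $X_2>B$ and $A>1/2$, then $0<R<\infty$ and
\[
\Gamma(\beta)=\exp\Big(-\frac{K+o(1)}{\delta}\Big),\qquad K=\frac{2\bd}{AR}.
\]
If in addition $X_1\le\min(A^2,X_2)$, then $K=4\bd(X_2-B)$.
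\end{enumerate}
\end{theorem}

The two parts cover all interior games except those with $A=1/2<X_2$. They differ in the sign of $g(A,\rho)$ in \eqref{eq:small}. In (a), a useful transfer itself draws the adversary away from the donor, so the players only need to time it well. In (b), a useful transfer draws the adversary toward the donor, and the side payment must come from wasteful transfers. Only the logarithm in \eqref{eq:three3} can make these affordable. The theorem shows that no adaptive or randomized schedule improves on the exponent achieved by three phases.

\begin{proof}
We prove each bound in turn.

\step{Part (a), lower bound} Since $\bd/X_1=B/(AX_2)$, \eqref{eq:small} provides $\rho_1>0$ such that $c\rho\le g(A,\rho)\le C\rho$ for all $0\le\rho\le\rho_1$ and $\beta\ge\bd$. If $\rho_1$ is small, the slopes of $g(\cdot,\rho)$ lie in $[-C,-c]$ on a fixed neighborhood of $A$. Hence, for $z\in[0,1]$, the function $(1-z)L(\cdot,0)+zL(\cdot,\rho)$ has a unique minimizer $a$, and $cz\rho\le a-A\le Cz\rho$.

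Let $\theta=\rho$ on a window $[r,r+\ell]$, and let $\theta=0$ elsewhere. By \eqref{eq:limit} and \eqref{eq:small},
\[
\overline\Delta_2=\lambda\int_0^1(a(s)-A)\,ds-p\bd\ell\rho+O(\rho^2),\qquad
\overline\Delta_1+\overline\Delta_2=\ell p\delta\rho+O(\rho^2).
\]
The sum does not depend on $r$, because $F_1$ does not. Let $z(s)$ be the fraction of $[0,s]$ covered by the window. Then $\int_0^1z=\ell(1+\log(1/\ell))$ when $r=0$, and $\int_0^1z\le\ell^2$ when $r=1-\ell$. We can therefore fix $\ell$ so small that, for all small $\rho$, we have $\overline\Delta_2\ge c\rho$ at $r=0$ and $\overline\Delta_2<0$ at $r=1-\ell$.

Take $\rho$ to be a small constant multiple of $\delta$, so that the sum is positive and of order $\delta^2$. By dominated convergence, $\overline\Delta_2$ is continuous in $r$. For small $\delta$, some $r$ therefore gives each player exactly half of the sum.

\step{Part (a), upper bound} The function $V(\tau)=\min_aL(a,\tau)-L^0$ is concave, with $V(0)=0$ and $V\le D$. Since $L$ is concave in $\tau$, we have $\min_aS_{T+1}(a)/T\le L^0+V(\frac1T\sum_t\tau_t)$. The no-regret property then gives $2\Gamma\le\sup V$.

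By \eqref{eq:D}, $V(\tau)\le0$ for $\tau\le0$. For $0<\rho\le\rho_1$, moving $a$ from $A$ by a small constant multiple of $\rho$ lowers $L(\cdot,\rho)$ by at least $c\rho^2$. So $V(\rho)\le p\delta\rho-c\rho^2$. For small $\delta$ this gives $V(\rho_1)<0$, and $V$ stays negative beyond $\rho_1$ by concavity. Hence $\sup V\le C\delta^2$.

\step{Part (b), one-round estimates} The function $w$ is convex, $w(0)=0$, and $0\le w\le\Phi$. For small $\tau>0$, direct calculation gives $w(\tau)=\lambda B\tau^2/(X_2(X_2-\tau))$. For $\tau<0$, \eqref{eq:D} gives $w(\tau)\ge c|\tau|$. As the range of transfers is bounded,
\begin{equation}\label{eq:w}
w(\tau)\ge c(\tau_+^2+\tau_-).
\end{equation}

Fix $\tau_0>0$ such that \eqref{eq:small} holds on $[0,\tau_0]$ and $X_1+\tau_0\le A$. Since $A>1/2$, we have $\bd<X_1/X_2$. Thus $g(A,\tau)\le0$ on $[0,\tau_0]$ for all small $\delta\ge0$. Outside this interval, $|\tau|\le Cw(\tau)$ by \eqref{eq:w}.

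At $a=A$, the expression \eqref{eq:g} is Lipschitz in $(x_1,x_2)$. So $|g^\dagger(\tau)|\le C|\tau|$ and $|g(A,\tau)-g^\dagger(\tau)|\le C\delta|\tau|$. It follows that $R<\infty$, while $R>0$ because openings exist. Writing $R_\delta=R+C\delta$, we obtain for every $\tau$
\begin{equation}\label{eq:pull}
g(A,\tau)\le R_\delta w(\tau),\qquad D(\tau)\le p\delta\tau_+-(1-C\delta)w(\tau).
\end{equation}
The second bound holds because raising the efficiency from $\bd$ to $\beta$ raises $U_1(A,\tau)$ by at most $p\delta\tau_+$, and $U_2(A,\tau)$ by at most $C\delta\tau_-$.

The first bound extends to $a\in[A,1]$ in the form
\begin{equation}\label{eq:pulla}
g(a,\tau)\le R_\delta w(\tau)-\lambda\,(1-C_0w(\tau))\,(1-A^2/a^2),
\end{equation}
for a large constant $C_0$. If $\tau\le\tau_0$, the first term of \eqref{eq:g} equals $\lambda(x_1/X_1)A^2/a^2$, where $x_1/X_1\ge1-C_0w(\tau)$, and the subtracted term is nondecreasing in $a$. This gives \eqref{eq:pulla}. If $\tau>\tau_0$, then $C_0w(\tau)\ge1$, and it suffices that $g$ is nonincreasing in $a$.

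Finally, for each $\zeta>0$ there is a constant $C_\zeta$ such that, for all $a$ and $\tau$,
\begin{equation}\label{eq:donor}
U_2(a,\tau)-U_2^0\le-p\bd\tau_++(1+\zeta)\lambda(a-A)_++C_\zeta w(\tau).
\end{equation}
For $a\le A$, this follows from \eqref{eq:tangent} and \eqref{eq:w}, since $U_2$ increases in $a$. For $a>A$ and $x_2\ge X_2/(1+\zeta)$, use also $\partial_aU_2\le\lambda X_2/x_2$. If $x_2<X_2/(1+\zeta)$, then $w(\tau)$ is bounded away from zero, and the last term dominates.

\step{Part (b), upper bound} Fix any schedule. For $t\ge2$, let $w_t$ be the average of $w(\tau_j)$ over $j<t$. Averaging \eqref{eq:pulla} gives
\[
-\frac{S_t'(a)}{t-1}\le q(a)\triangleq R_\delta w_t-\lambda(1-C_0w_t)(1-A^2/a^2),\qquad a\in[A,1].
\]
When $w_t$ is below a small constant, $q'\le-\lambda A^2$ on $[A,1]$, and $q$ vanishes at $A+kR_\delta w_t+O(w_t^2)$. Put
\[
b_t=A+kR_\delta w_t+C_1w_t^2 .
\]
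Choose $C_1$ so large that $b_t$ is at least this zero when $w_t$ is below the small constant, and $b_t\ge1$ otherwise. Then $q(a)\le-\lambda A^2(a-b_t)$ whenever $b_t<a\le1$. Integrating gives
\[
S_t(a_t)-\min S_t\ge\tfrac12\lambda A^2(t-1)(a_t-b_t)_+^2 .
\]
The mean-based property now yields $\E(a_t-b_t)_+\le C\sqrt{\gamma_TT/(t-1)}$. The average of this bound over $t$ is $O(\sqrt{\gamma_T})$.

Let $W=\frac1T\sum_tw(\tau_t)$. Since $w\ge0$, we have $w_t\le\min(\Phi,WT/(t-1))$. Comparing sums with integrals,
\[
\frac1T\sum_{t=2}^Tw_t\le\psi(W)\triangleq W\log\frac{e\Phi}{W},\qquad \frac1T\sum_{t=2}^Tw_t^2\le2\Phi W .
\]
With $\psi(0)=0$, the function $\psi$ is concave and increasing on $[0,\Phi]$. Put $\omega=\E W$ and $\mu=\E[\frac1T\sum_t(\tau_t)_+]$. We average \eqref{eq:donor}, using Jensen's inequality and $\lambda k=A/2$, and we combine \eqref{eq:regret} with \eqref{eq:pull}. This gives
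\begin{align*}
\Delta_2&\le-p\bd\mu+(1+\zeta)\tfrac A2R_\delta\,\psi(\omega)+C_\zeta\omega+o(1),\\
\Delta_1+\Delta_2&\le p\delta\mu-(1-C\delta)\omega+o(1),
\end{align*}
where the errors vanish as $T\to\infty$, uniformly over schedules.

Now pass to a sequence of horizons and schedules along which $\min(\Delta_1,\Delta_2)\to\Gamma$ and $(\mu,\omega)$ converges. We keep the same names for the limits, and set $v=p\delta\mu/(1-C\delta)$. For small $\delta$ we have $v\le\Phi$. By Theorem~\ref{thm:threshold}, $\Gamma>0$, so the second inequality gives $v\ge\omega+2\Gamma$. We may therefore replace $\omega$ by $v$ in the first inequality. Dividing by $v$ yields
\[
\frac{\bd(1-C\delta)}{\delta}\le(1+\zeta)\frac A2R_\delta\log\frac{e\Phi}{v}+C_\zeta
\le(1+\zeta)\frac A2R_\delta\log\frac{e\Phi}{2\Gamma}+C_\zeta .
\]
Letting $\delta\downarrow0$ and then $\zeta\downarrow0$ proves $\liminf\delta\log(1/\Gamma)\ge K$.

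\step{Part (b), lower bound} Fix $K'>K$. By the definition of $R$, there is an open set of transfers $\sigma$ with
\[
\kappa\triangleq\frac{AK'}{2\bd}\,g^\dagger(\sigma)-w(\sigma)>0 .
\]
At $\beta=\bd$, at most one transfer makes $\phi_1/x_1=\phi_2/x_2$. So we can fix such a $\sigma$ that is an opening for all small $\delta$. Use the three-phase schedule with
\[
\varepsilon=e^{-K'/\delta},\qquad\rho=\delta^2,\qquad\eta=(P-\varepsilon\delta)/d .
\]
By \eqref{eq:three3}, $P=(\frac A2g^\dagger(\sigma)K'+o(1))\,\varepsilon/\delta$. Also $d=p\bd\rho+O(\rho^2)$, so \eqref{eq:small} gives $D(\rho)/d=(1+o(1))\delta/\bd$. In particular, $0<\eta=O(\varepsilon/\delta^3)$ and $(\varepsilon+\eta)^2=o(\varepsilon\delta)$. Equations \eqref{eq:three1} and \eqref{eq:three2} become
\[
\overline\Delta_2=(1+o(1))\,\varepsilon\delta,\qquad\overline\Delta_1+\overline\Delta_2=(\kappa+o(1))\,\varepsilon .
\]
Thus $\Gamma\ge\varepsilon\delta/2$ for small $\delta$, and $\limsup\delta\log(1/\Gamma)\le K'$. Now let $K'\downarrow K$.

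\step{Part (b), closed form} Suppose $X_1\le\min(A^2,X_2)$ and $\beta=\bd$. Then $x_1\le X_1+\bd X_2=X_1/A\le A$ for every transfer. For $\tau<0$,
\[
g^\dagger(\tau)=\lambda|\tau|\Big(\frac{\bd}{X_2+\bd|\tau|}-\frac1{X_1}\Big)\le0 .
\]
For $0<\tau\le X_2-B$, the formula for $g$ in \eqref{eq:small} remains valid and gives $g^\dagger\le0$. On $[X_2-B,X_2)$, both $g^\dagger$ and $w$ are affine, so their ratio is monotone. As $\tau\to X_2$, they tend to $\lambda/A$ and $2\lambda(X_2-B)$, respectively. Hence $R=1/(2A(X_2-B))$, which gives the stated value of $K$.
\end{proof}

\section{Adversaries That Restore the Gap}

The schedules above depend on the adversary's long memory. We now show that a different no-regret rule can prevent them. The \emph{gradient adversary} uses the projected gradient method of \cite{Z}. For large $T$, it sets $h=T^{-1/5}$ and $\alpha=T^{-1/2}$, starts from $a_1=1/2$, and takes $a_{t+1}$ to be the point of $[h,1-h]$ nearest to $a_t+\alpha\,g(a_t,\tau_t)$.

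\begin{theorem}\label{thm:gradient}
Let $G$ be interior with $X_2\ge1-A/2$.
\begin{enumerate}
\item[(a)] If $\beta>\bs$, then $\Gamma(\beta)>0$ against every no-regret adversary.
\item[(b)] The gradient adversary is no-regret, and $\Gamma(\beta)=0$ against it for every $\beta\le\bs$.
\item[(c)] If $\beta\le\bs$ and the adversary instead sees each transfer and best responds to it, then no schedule makes both gains positive.
\end{enumerate}
\end{theorem}

The budget condition holds whenever $X_2\ge1$. In these games, Theorems~\ref{thm:threshold} and~\ref{thm:gradient} identify both extremes over no-regret adversaries. Mutual benefit is possible against some of them exactly when $\beta>\bd$, and against all of them exactly when $\beta>\bs$. Part (c) shows that here repetition and randomization alone do not lower the threshold.

\begin{proof}
The hypothesis implies $X_2>B$, so $\lambda=\phi_2/(2X_2)$.

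\step{Part (a)} The unique best response to a small transfer $\rho>0$ is $a=\sqrt{\phi_1x_1x_2/\phi_2}$. It gives
\[
U_1=\tfrac12\sqrt{\phi_1\phi_2x_1/x_2},\qquad U_2=\phi_2-\frac{\phi_2}{2x_2}+U_1 .
\]
The first expression increases in $\rho$. The second has derivative $\frac p2(\beta-\bs)>0$ at $\rho=0$. If the players use this transfer in every round, the play of a no-regret adversary concentrates at the best response, and both players gain.

\step{A pointwise inequality} We claim that, for all $a\in[0,1]$ and all transfers,
\begin{equation}\label{eq:key}
U_2(a,\tau)-U_2^0+\frac{a^2}{2A}\,g(a,\tau)\le\frac p2\big[(x_1-X_1)+\bs(x_2-X_2)\big].
\end{equation}
The first term of \eqref{eq:g} contributes at most $px_1/2$ to the left side. Put $y=1-a$ and $n=(2-A)/4$. Since $pX_1=\lambda A$, $p\bs X_2=\lambda(2-A)$, and $U_2^0=\phi_2-\lambda B$, it remains to prove, after division by $\phi_2$, that
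\[
u(x_2,y)-\frac{a^2}{4A}\min\Big(\frac{x_2}{y^2},\frac1{x_2}\Big)\le1-\frac{2n}{X_2}+\frac{nx_2}{X_2^2}.
\]
If $x_2\ge y$, the left side equals
\[
1-\frac1{x_2}\Big(n+\frac{(a-A)^2}{4A}\Big)\le1-\frac n{x_2},
\]
and the inequality follows from $1/x_2+x_2/X_2^2\ge2/X_2$. For $0<x_2\le y$, both sides are affine in $x_2$. The endpoint $x_2=y$ has just been checked. As $x_2\to0$, the inequality becomes $X_2\ge2n$, which is our hypothesis.

\step{The gradient adversary} Write $g_t=g(a_t,\tau_t)$. By \eqref{eq:g},
\[
-\frac{\phi_2}{2(1-a_t)}\le g_t\le\frac{\phi_1}{2a_t},
\]
so $|g_t|\le\Phi/h$. For convex losses on an interval of length at most $1$, the projected gradient method has regret at most $1/(2\alpha)+\frac\alpha2\sum_tg_t^2$ \cite{Z}. Here this is $O(T^{9/10})$. By convexity, replacing any $a\in[0,1]$ with $(1-2h)a+h\in[h,1-h]$ costs at most $2h\Phi$ per round. So the gradient adversary is no-regret.

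We next telescope a potential, a standard device for gradient methods (see, e.g., \cite{KSS,SFJ}). For large $T$ we have $\alpha|g_t|\le h\le1/4$, and
\[
a_{t+1}^3-a_t^3\le3\alpha a_t^2g_t+C\alpha^2/h^2+C\alpha h^2 .
\]
If $a_t+\alpha g_t\ge h$, this follows by cubing $a_{t+1}\le a_t+\alpha g_t$. Otherwise $a_{t+1}=h\le a_t<2h$, so the left side is nonpositive and $a_t^2g_t\ge-4h^2\phi_2$. Summing over $t$ gives, for every sequence of transfers,
\begin{equation}\label{eq:potential}
\frac1T\sum_ta_t^2g_t\ge-CT^{-1/10}.
\end{equation}

\step{Parts (b) and (c)} Let $m_i$ be the expected average of $x_i-X_i$ over the rounds. By \eqref{eq:key} and \eqref{eq:potential}, and by \eqref{eq:tangent} and \eqref{eq:regret},
\[
2\Delta_2\le p(m_1+\bs m_2)+o(1),\qquad\Delta_1+\Delta_2\le p(m_1+\bd m_2)+o(1).
\]
Let $\hat\beta=\max(\beta,\bd)$. Every transfer satisfies
\[
(x_1-X_1)+\hat\beta(x_2-X_2)=(\beta-\hat\beta)\tau_+-(1-\beta\hat\beta)\tau_-\le0,
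\]
so $m_1+\hat\beta m_2\le0$. Since $\hat\beta\in[\bd,\bs]$, a convex combination of the two bounds gives $2\min(\Delta_1,\Delta_2)\le o(1)$. This proves (b).

An adversary who best responds to $\tau_t$ has $a_t=0$ or $g_t\ge0$, and also $L(a_t,\tau_t)\le L(A,\tau_t)$. Both bounds then hold without error terms, which proves (c).
\end{proof}

The budget condition in part (b) cannot be weakened to $X_2>B$. Take $B<X_2<1-A/2$ and $\phi_2/\phi_1=X_1X_2/A^2$, with $X_1$ so small that $\bs\le1$ and $2X_1\le A^2$. At $\beta=\bs$, let Player 2 send $\sigma$ independently with probability $z$ in each round. The play of any no-regret adversary concentrates at the minimizer of the expected loss, which is $A+k\,g(A,\sigma)z+O(z^2)$ when $\sigma$ is near $X_2$. Let $z\to0$ and then $\sigma\to X_2$, so that $\lambda k\,g(A,\sigma)\to\lambda$. The gains of Players 1 and 2, divided by $z$, tend to
\[
p\bs X_2-\lambda=\lambda B>0\qquad\text{and}\qquad\lambda-U_2^0=\lambda(2-A-2X_2)>0 .
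\]
By continuity, both players also gain at some $\beta<\bs$.

We end with the example $G^1=(1,1.2,0.5,1.5)$ of \cite{SPM}. Here $A^2=0.625$, $\bd\approx0.0883$, and $\bs\approx0.5099$. Against the gradient adversary, mutual benefit requires that more than half of each transfer arrive. Against exponential weights, nine percent is enough. However, $G^1$ falls under Theorem~\ref{thm:rate}(b), with $K=4\bd(X_2-B)\approx0.456$. Near the lower threshold, every schedule therefore leaves one of the players with at most an exponentially small gain.

\section{Conclusion}

We studied binding schedules of lossy transfers in interior coalitional Blotto games. Against a mean-based adversary, the players can turn any opportunity for collective improvement into one for mutual improvement, and the collective threshold cannot be crossed against a no-regret adversary. For adversaries with both properties, we found the size of the best mutual gain near this threshold in almost every interior game. When the donor's budget is large enough, a gradient adversary restores the original gap. The efficiency that an alliance needs thus depends on how its opponent learns. Whether the gap can be closed without binding commitments or a known horizon remains open.

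\end{document}
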